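# On the Convergence of Optimistic Policy Iteration and SARSA(λ) Self-Play with a Random Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic policy iteration, Monte Carlo control and SARSA(λ) read a policy off the current table of action values and move some entries toward multi-step returns. With greedy actions, schemes of this kind can fail on very small problems. Known repairs restrict the update frequencies, add lookahead, or alter the targets. We show that changing the exploration rule is enough. Our rule is Boltzmann exploration with a temperature drawn log-uniformly from a slowly descending window. With it, optimistic policy iteration converges in every finite discounted zero-sum Markov game, and hence in every Markov decision process, for all update orders and evaluation depths. Monte Carlo control and online SARSA(λ), for every λ∈[0,1], converge with any prescribed probability below one. The number of cooling rounds is exponential in the effective horizon, and we prove that this is necessary for every monotone exploration rule. We also prove that probability one cannot be reached for Monte Carlo control with arbitrary starts.

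## 1 Introduction

Many reinforcement learning algorithms improve their policy long before they have finished evaluating it. They keep one table $Q$, act almost greedily with respect to it, and update the entries they happen to visit. With one-step targets, convergence follows from a contraction argument [1]. With multi-step targets the update is no longer a contraction, and convergence is a long-standing question [2, 3, 4].

For greedy policies the answer is largely negative. Asynchronous policy iteration can cycle [5, 6], and Monte Carlo control can converge to a suboptimal table [7]. In zero-sum games, naive policy iteration [8] can cycle even with synchronous, exact evaluation [9].

The positive results need a small discount factor [10], balanced update frequencies [4, 11], deep lookahead [12, 13], or a second table [14, 15]. They leave the following question open.

> Is there an exploration rule, depending only on the current table and a schedule, under which the unmodified multi-step updates converge for every discount factor and all update frequencies?

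The natural candidates are slowly annealed ε-greedy and Boltzmann exploration. We show that both fail, and that randomizing the Boltzmann temperature succeeds.

### 1.1 Summary of main contributions

Let $H=1/(1-\gamma)$ be the effective horizon.

1. We give one exploration rule under which exact optimistic policy iteration converges in every finite discounted zero-sum Markov game, with arbitrary asynchrony (Theorem 1).
2. We extend the guarantee to sampled returns (Theorem 2) and to online SARSA(λ) on a single trajectory (Theorem 3), with probability $1-\delta$.
3. We show that every monotone rule that tolerates arbitrary asynchrony needs $e^{\Omega(H)}$ rounds (Theorem 4). Ours needs $e^{O(H)}$.
4. We show that $\delta$ cannot be zero for sampled returns (Theorem 5).

The positive results rest on one identity. A small change in $Q$ changes a Boltzmann policy enough to shift its expected action value at first order, and a multi-step return amplifies the shift by up to $H$. This first-order term is an exact derivative with respect to the logarithm of the temperature. Averaging over a window of logarithmic width $L$ therefore reduces it to $O(1/L)$.

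**Paper organisation.** Section 2 defines the algorithms and Section 3 states the results. Section 4 discusses related work. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Notations and terminology

A zero-sum Markov game has a finite state set $\mathcal S$. In state $s$, a maximizer and a minimizer choose actions from finite sets $\mathcal A_s$ and $\mathcal B_s$, each of size at most $A$, where $A\ge2$. A *pair* $x$ consists of a state and a joint action, and $\mathcal X$ is the set of pairs.

Playing $x$ yields a reward in $[-1,1]$ with mean $r(x)$ and a next state drawn from $P(\cdot|x)$. The rows of $P$ may sum to less than one, the missing mass meaning termination. The discount factor is $\gamma\in[0,1)$. A Markov decision process (MDP) is the case $|\mathcal B_s|=1$ for all $s$.

We write $\|\cdot\|$ for the maximum norm. For a stationary joint policy $\pi$, let
$$[P^\pi Q](x)=\sum_{s}P(s|x)\,\langle\pi(\cdot|s),Q(s,\cdot)\rangle,\qquad \mathcal T^\pi Q=r+\gamma P^\pi Q .$$
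The fixed point of $\mathcal T^\pi$ is $Q^\pi$, and we set $(\mathcal T^\pi)^\infty Q=Q^\pi$. The minimax value of a matrix $q$ is $\operatorname{val}(q)$. The optimal table $Q^*$ is the unique solution of
$$Q^*(x)=r(x)+\gamma\sum_sP(s|x)\operatorname{val}(Q^*(s,\cdot)).$$
All algorithms start from a table with $\|Q_0\|\le H$.

### 2.2 Optimistic policy iteration schemes

In each scheme, the policy $\pi_t$ is computed from the current table $Q_t$.

**Optimistic policy iteration (OPI).** Given step sizes $\alpha_t(x)\in[0,1]$, depths $m_t(x)\in\{1,2,\dots,\infty\}$ and noise $\xi_t(x)$, the update is
$$Q_{t+1}(x)=Q_t(x)+\alpha_t(x)\Big(\big[(\mathcal T^{\pi_t})^{m_t(x)}Q_t\big](x)+\xi_t(x)-Q_t(x)\Big).\tag{1}$$
We call OPI *exact* if $\xi=0$. Exact OPI contains asynchronous modified policy iteration and, for $\alpha=1$ and $m=\infty$, naive policy iteration for games.

First-visit Monte Carlo control is also an instance of (1), when episodes terminate almost surely. There $m=\infty$, one iteration is one episode, and $\alpha_t(x)=0$ for unvisited pairs.

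**SARSA(λ).** The learner follows one trajectory. After playing $x_t$, it observes the reward $R_t$ and the next state, where it draws a joint action from $\pi_t$. This gives $x_{t+1}$. With $z_{-1}=0$ and learning rates $\beta_t(x)>0$, it sets
$$\begin{aligned}\Delta_t&=R_t+\gamma Q_t(x_{t+1})-Q_t(x_t),\\ z_t(x)&=\gamma\lambda z_{t-1}(x)+\mathbf 1\{x_t=x\},\\ Q_{t+1}(x)&=Q_t(x)+\beta_t(x)\Delta_tz_t(x).\end{aligned}\tag{2}$$
For this scheme we write $\alpha_t(x)=\beta_t(x)\mathbf 1\{x_t=x\}$.

**Rounds.** Time is divided by stopping times $0=t_0<t_1<\cdots$. Round $k$ is $[t_k,t_{k+1})$, and it may be infinite. A round may end only when
$$\sum_{t_k\le t<t_{k+1}}\alpha_t(x)\ge1\quad\text{for every }x.\tag{3}$$
There is no bound on the length of a round or on the relative update frequencies within it.

### 2.3 Exploration with a random temperature

Let $\Omega$ denote the Kullback–Leibler divergence to the uniform distribution. For a matrix $q$, define
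$$F(q)=\max_\mu\min_\nu\ \{\mu^\top q\nu-\Omega(\mu)+\Omega(\nu)\},$$
where $\mu$ and $\nu$ range over mixed actions. The unique saddle point $(\mu,\nu)$ is the logit equilibrium [16], and we set $\sigma(q)=\mu\otimes\nu$. In an MDP, $\sigma$ is the usual softmax.

Our exploration rule is
$$\pi_\tau(q)=\frac1L\int_0^L\sigma\!\left(\frac{q}{\tau e^{w}}\right)dw,\qquad L=6H .\tag{4}$$
In round $k$ the learner uses $\pi_t(\cdot|s)=\pi_{\tau_k}(Q_t(s,\cdot))$. That is, before each action it draws $w$ uniformly from $[0,L]$ and plays the Boltzmann policy at temperature $\tau_ke^w$. When two players move simultaneously, they share the table and the draw. No entropy term is added to the rewards.

Put $\Lambda=e^L\ln A$. A deterministic schedule is *admissible* if $\tau_0=3H$, $\tau_k\to0$, and
$$\Big(1-\frac1{16H\Lambda}\Big)\tau_k\le\tau_{k+1}\le\tau_k .\tag{5}$$
Neither the rule nor this condition depends on $P$, $r$ or the action gaps.

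## 3 Convergence rates and lower bounds

### 3.1 Exact optimistic policy iteration

**Theorem 1 (OPI convergence).** *Run exact OPI with rule (4) and an admissible schedule. For all step sizes, depths and rounds,*
$$\|Q_t-Q^*\|\le\Lambda\tau_k\quad\text{for every $k$ and every $t$ in round }k.\tag{6}$$
*In particular, $Q_t\to Q^*$ if every round ends. The fastest admissible schedule reaches error $\varepsilon$ within $\lceil16H\Lambda\ln(3H\Lambda/\varepsilon)\rceil$ rounds.*

If $\sum_t\alpha_t(x)=\infty$ for all $x$, every round can be ended. No other condition on the update order is needed.

Bound (6) also controls the policies. At temperature $u\le e^L\tau_k$, each player's logit strategy is $2u\ln A$-optimal in the matrix game $Q_t(s,\cdot)$. It is therefore $4\Lambda\tau_k$-optimal in $Q^*(s,\cdot)$. Summing the discounted losses, each player's marginal of $\pi_t$ secures the value of the game up to $4H\Lambda\tau_k$ against every opponent.

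### 3.2 Sampled returns and SARSA(λ)

Fix $\delta\in(0,1)$ and an admissible schedule, and put
$$v_k=\frac{\tau_k^2}{10^7H^{10}\ln(2^{k+2}|\mathcal X|/\delta)} .$$
Let $\mathcal F_t$ be the history before update $t$. For SARSA(λ) it includes $x_t$.

In (1), we call the noise *unbiased* if $|\xi_t(x)|\le2H$ and the following holds for each $x$ and $t$. There is a σ-field $\mathcal F_t^x$, with $\mathcal F_t\subseteq\mathcal F_t^x\subseteq\mathcal F_{t+1}$, for which $\alpha_t(x)$ and $m_t(x)$ are measurable and $\mathbb E[\xi_t(x)|\mathcal F_t^x]=0$. For Monte Carlo control, $\mathcal F_t^x$ is the history up to the first visit to $x$ in episode $t$, or to the end of the episode if there is none.

**Theorem 2 (Convergence with sampled returns).** *Run OPI with rule (4) and unbiased noise. Suppose that $\sum_{t\ge t_k}\alpha_t(x)^2\le v_k$ almost surely for all $k$ and $x$. Then (6) holds with probability at least $1-\delta$.*

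**Theorem 3 (SARSA(λ) convergence).** *Let $\lambda\in[0,1]$, and run (2) with rule (4) in a game without termination. Suppose that $\beta_t(x)$ is $\mathcal F_t$-measurable, $\beta_{-1}(x)$ is deterministic, and almost surely, for all $t,k,x$,*
$$1-\frac1{200H^2}\le\frac{\beta_t(x)}{\beta_{t-1}(x)}\le1,\qquad \beta_{t_k-1}(x)^2+\sum_{t\ge t_k}\alpha_t(x)^2\le v_k .\tag{7}$$
*Then (6) holds with probability at least $1-\delta$.*

The usual learning rates meet these conditions. Let $n_t(x)$ be either the elapsed time $t+1$ or the number of visits to $x$ up to time $t$, with $n_{-1}(x)=0$.

**Corollary 1.** *Consider a game without termination in which every state can be reached from every other under some sequence of joint actions. Let $\beta_t(x)=\bar\beta_{n_t(x)}$, where*
$$1-\frac1{200H^2}\le\frac{\bar\beta_{n+1}}{\bar\beta_n}\le1,\qquad \sum_{n\ge0}\bar\beta_n=\infty,\qquad\sum_{n\ge0}\bar\beta_n^2\le v_0.$$
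*End round $k$ at the first time $t$ at which (3) holds and $\sum_{n\ge n_{t-1}(x)}\bar\beta_n^2\le v_{k+1}$ for all $x$. Then SARSA(λ) with rule (4) satisfies $Q_t\to Q^*$ with probability at least $1-\delta$.*

An example is $\bar\beta_n=(n+n_0)^{-\omega}$ for fixed $\omega\in(\frac12,1]$, with $n_0$ polynomial in $H$ and $\ln(|\mathcal X|/\delta)$. Different pairs may use different sequences.

### 3.3 Lower bounds

Rule (4) has an exponentially wide window and cools exponentially slowly. We now show that both features are needed, already in MDPs with two actions $a$ and $b$.

A *monotone rule* is a sequence of nondecreasing functions $p_k:\mathbb R\to[0,1]$ such that $p_k(0)=\frac12$, each $p_k$ is continuous on $(0,\infty)$, and $p_k(u)$ is nondecreasing in $k$ for each $u>0$. In round $k$ the rule plays $a$ with probability $p_k(Q(s,a)-Q(s,b))$. The class contains ε-greedy, Boltzmann and rule (4), each with any nonincreasing schedule.

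Call a rule *reliable* if exact OPI with $m=\infty$ and $Q_0=0$ converges to $Q^*$ on every two-state, two-action MDP, for all step sizes and all infinite sequences of rounds. Theorem 1 provides a reliable rule.

**Theorem 4 (Cost of reliability).** *Let $G=\gamma H\ge8$. Every reliable monotone rule has the following properties.*

- ***(A) Exponential width.*** *If $k\ge1$ and $p_k(1)>p_{k-1}(1)$, then for all $0<u<v\le1$,*
$$\ln(v/u)>\tfrac G4\big(p_k(v)-p_k(u)\big)-1 .$$
- ***(B) Exponential time.*** *On some two-state MDP and for some update order, $\|Q_t-Q^*\|>1$ at the end of every round $k$ with $1\le k\le\frac G{16}e^{G/16-3/2}$.*

*Moreover, no nonincreasing schedule makes ε-greedy reliable. The same holds for rule (4) with a width $L\le0.08G-3$, and in particular for ordinary Boltzmann exploration ($L=0$) when $\gamma\ge0.98$.*

So the width $L=\Theta(H)$ and the number of rounds $e^{\Theta(H)}$ are both of the right order.

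**Remark.** The exponential cost comes from leaving the returns unmodified. Suppose instead that the learner plays $\sigma(q/u)$ with $u=2H\tau$, and that the returns include the bonus $-u\Omega(\mu)+u\Omega(\nu)$. The state value is then $uF(q/u)$. It vanishes at $q=0$, is 1-Lipschitz in $q$, and is $\ln A$-Lipschitz in $u$. The left side of (10) below becomes a Taylor remainder, at most $\|h\|^2/u$. The same proof then gives Theorem 1 with $\Lambda=1+2H^2\ln A$.

Our last result shows that a positive failure probability is unavoidable with sampled returns.

**Theorem 5 (No almost sure guarantee).** *There is an MDP with $\gamma=0.9$, 96 states and two actions with the following property. Run Monte Carlo control, updating only the starting pair of each episode, with:*

- *any monotone rule such that $p_k(\frac12)\to1$ and $p_k(-\frac12)\to0$;*
- *step size $\bar\beta_n\in(0,1]$ at the $n$-th update of a pair, where $\sum\bar\beta_n=\infty$ and $\sum\bar\beta_n^2<\infty$;*
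- *rounds that all end if every pair is updated infinitely often.*

*Then some history-dependent choice of starting pairs updates every pair infinitely often and gives $\mathbb P(Q_t\to Q^*)<1$.*

## 4 Related works

The closest technique is that of van der Laan and Kallus [17]. They start soft fitted Q-iteration at a high temperature and cool it through a chain of local contraction regions, and we use the same continuation argument. Their targets are one-step and regularized, so their tabular iteration already contracts globally. Ours are multi-step and unregularized, and local contraction itself has to be created by randomizing the temperature.

Singh et al. [1] prove convergence of SARSA(0) under exploration that is greedy in the limit. For Monte Carlo control, convergence is known for $\gamma<\frac12$ [10], for uniform updates [4], and for updates that are uniform over the actions of each state [11]. Oliviers and Vinnicombe [7] give counterexamples for the general greedy algorithm. Winnicki and Srikant obtain convergence in MDPs [12] and games [13] from sufficiently deep lookahead. Bertsekas and Yu [14] safeguard the targets with a second table, and actor-critic methods [15] store a separate, slowly changing policy.

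Regularized modified policy iteration is due to Geist et al. [18]. Lemma 3 treats the effect of a soft policy as a per-step error summed over the evaluation depth. Smirnova and Dohmatob [19] do this for synchronous schemes with decaying temperature, building on [20].

Asadi and Littman [21] show that the Boltzmann average can be expansive and have several fixed points. Lemma 2 shows that a random temperature brings its Lipschitz constant down to $1+2/L$. Mixtures of logit responses over the temperature are used in economics to model heterogeneous players [22]. The example behind Theorem 4 extends the one-state example of [10], which follows [6, Example 5.12]. The proof of Theorem 3 uses a corrector of the kind standard in stochastic approximation with Markov noise [23].

## 5 Conclusion

Changing only the exploration rule makes optimistic policy iteration converge in all finite discounted zero-sum Markov games. With suitably small steps, it does the same for Monte Carlo control and SARSA(λ) with high probability. The price is a number of rounds exponential in the horizon, which no monotone rule avoids. Our lower bounds choose the update order adversarially. They do not decide whether faster or almost sure guarantees hold when the order comes from a single on-policy trajectory.

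## Appendix A: Proofs

Throughout, $c=1/(2H)$. We begin with four lemmas shared by Theorems 1–3.

**Lemma 1.** *The map $\sigma$ is smooth, has positive entries and equals $\nabla F$, so its Jacobian $D\sigma$ is symmetric. Moreover,*
$$\|\sigma(q+h)-\sigma(q)\|_1\le2\|h\|,\qquad|\langle\sigma(q),q\rangle-\operatorname{val}(q)|\le\ln A .$$

*Proof.* The saddle point satisfies $\mu\propto\exp(q\nu)$ and $\nu\propto\exp(-q^\top\mu)$, so it is interior. Its first-order conditions say that $\nabla\Omega(\mu)-q\nu$ and $\nabla\Omega(\nu)+q^\top\mu$ are constant vectors. On the tangent space of the two simplices, the Jacobian of this system is positive definite plus skew-symmetric, hence invertible. The implicit function theorem gives smoothness, and stationarity gives $\nabla F=\mu\otimes\nu$.

Let $(\mu',\nu')$ be the saddle point for $q+h$. Subtract the first-order conditions and pair them with $(\mu'-\mu,\nu'-\nu)$. The terms containing $q$ cancel, and Pinsker's inequality gives
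$$\|\mu'-\mu\|_1^2+\|\nu'-\nu\|_1^2\le(\mu'-\mu)^\top h\nu'-\mu'^\top h(\nu'-\nu).$$
With $d=\|\mu'-\mu\|_1+\|\nu'-\nu\|_1$, this implies $d^2/2\le d\|h\|$. Hence $\|\sigma(q+h)-\sigma(q)\|_1\le d\le2\|h\|$.

Finally, $0\le\Omega\le\ln A$ gives $\mu^\top q\nu\ge\max_a(q\nu)_a-\ln A\ge\operatorname{val}(q)-\ln A$. The upper bound is symmetric. ∎

Define $V_\tau(q)=\langle\pi_\tau(q),q\rangle$ for $\tau>0$, and $V_0=\operatorname{val}$.

**Lemma 2.** *For $\tau>0$ and all $q,h$,*
$$\|\pi_\tau(q+h)-\pi_\tau(q)\|_1\le\frac{2\|h\|}{L\tau},\tag{8}$$
$$|V_\tau(q+h)-V_\tau(q)|\le\Big(1+\frac2L\Big)\|h\|,\tag{9}$$
$$|\langle\pi_\tau(q+h)-\pi_\tau(q),q\rangle|\le c\|h\|\quad\text{if }\|h\|\le\tau.\tag{10}$$
*Also, $\tau\mapsto V_\tau(q)$ is Lipschitz on $[0,\infty)$ with constant $(e^L+1)(\ln A)/L$.*

*Proof.* Bound (8) follows by integrating the Lipschitz bound of Lemma 1 over $w$.

Put $q_w=e^{-w}q/\tau$, so that $\frac d{dw}\sigma(q_w)=-D\sigma(q_w)q_w$. Since $D\sigma$ is symmetric,
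$$\langle D\pi_\tau(q)h,q\rangle=\frac1L\int_0^L\langle h,D\sigma(q_w)q_w\rangle\,dw=\frac1L\langle h,\sigma(q_0)-\sigma(q_L)\rangle .\tag{11}$$
The right side is at most $2\|h\|/L$ in absolute value. This proves (9), because $DV_\tau(q)h=\langle\pi_\tau(q),h\rangle+\langle D\pi_\tau(q)h,q\rangle$.

For (10), write
$$\langle\pi_\tau(q+h)-\pi_\tau(q),q\rangle=\int_0^1\big\langle D\pi_\tau(q+\theta h)h,\ (q+\theta h)-\theta h\big\rangle\,d\theta .$$
By (11) and (8), its absolute value is at most $2\|h\|/L+\|h\|^2/(L\tau)\le3\|h\|/L=c\|h\|$.

Finally, let $\psi(u)=(\langle\sigma(q/u),q\rangle-\operatorname{val}(q))/u$. Lemma 1 and the homogeneity of $\operatorname{val}$ give $|\psi|\le\ln A$. The last claim follows from $V_\tau(q)-\operatorname{val}(q)=\frac1L\int_\tau^{e^L\tau}\psi(u)\,du$. ∎

Write $\pi_\tau(Q)$ for the policy obtained by applying (4) in every state. Define
$$[\mathcal T_\tau Q](x)=r(x)+\gamma\sum_sP(s|x)V_\tau(Q(s,\cdot)).$$
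For $\tau>0$ we have $\mathcal T_\tau Q=\mathcal T^{\pi_\tau(Q)}Q$.

**Lemma 3.** *For each $\tau\ge0$, the operator $\mathcal T_\tau$ is a contraction. Its fixed point $Q_\tau^*$ satisfies $Q_0^*=Q^*$, $\|Q_\tau^*\|\le H$, and*
$$\|Q_\tau^*-Q_{\tau'}^*\|\le(\Lambda-1)|\tau-\tau'|.\tag{12}$$
*If $\tau>0$, $\|Q-Q_\tau^*\|\le\tau$ and $\pi=\pi_\tau(Q)$, then for every $m\in\{1,\dots,\infty\}$,*
$$\|(\mathcal T^\pi)^mQ-Q_\tau^*\|\le(1-c)\|Q-Q_\tau^*\|.\tag{13}$$

*Proof.* By (9), the modulus of $\mathcal T_\tau$ is at most $\gamma(1+\frac1{3H})\le1-\frac2{3H}$. The same bound holds for $\tau=0$. The fixed point is the action-value function of a stationary policy, so its norm is at most $H$. By the last claim of Lemma 2,
$$\|Q_\tau^*-Q_{\tau'}^*\|\le\frac{3H}2\cdot\frac{(e^L+1)\ln A}{6H}\,|\tau-\tau'|\le(\Lambda-1)|\tau-\tau'|.$$

For (13), put $E=Q-Q_\tau^*$ and $\pi^*=\pi_\tau(Q_\tau^*)$. Let
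$$\epsilon=\mathcal T^\pi Q_\tau^*-Q_\tau^*=\gamma(P^\pi-P^{\pi^*})Q_\tau^* .$$
By (10), $\|\epsilon\|\le c\|E\|$. Induction on $m$ gives
$$(\mathcal T^\pi)^mQ-Q_\tau^*=(\gamma P^\pi)^mE+\sum_{j<m}(\gamma P^\pi)^j\epsilon .$$
The norm of the right side is at most $\big(\gamma^m+\frac{1-\gamma^m}2\big)\|E\|\le\frac{1+\gamma}2\|E\|=(1-c)\|E\|$. The case $m=\infty$ follows by taking the limit. ∎

Say that round $k$ *starts well* if $\|Q_{t_k}-Q^*_{\tau_k}\|\le(1-c/2)\tau_k$. Round 0 starts well, because $2H\le\frac34\cdot3H$. Put $\eta_k=c\tau_k/24=\tau_k/(48H)$.

**Lemma 4.** *Suppose round $k$ starts well, and let $T$ be finite with $t_k\le T\le t_{k+1}$. Suppose that for $t_k\le t<T$ and all $x$,*
$$Q_{t+1}(x)=Q_t(x)+\alpha_t(x)\big(Y_t(x)-Q_t(x)+w_t(x)\big)+N_{t+1}(x)-N_t(x).$$
*Here $Y_t(x)$ is a convex combination of the numbers $[(\mathcal T^{\pi_t})^mQ_t](x)$, $1\le m\le\infty$, and all the terms $w$ and $N$ are at most $\eta_k$ in absolute value. Then $\|Q_t-Q^*_{\tau_k}\|<\tau_k$ for $t_k\le t\le T$. If $T=t_{k+1}$, then round $k+1$ starts well.*

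*Proof.* Write $\tau=\tau_k$, $\eta=\eta_k$, $E_t=Q_t-Q_\tau^*$ and $D_t=E_t-N_t$. In each coordinate,
$$D_{t+1}=(1-\alpha_t)D_t+\alpha_t\,(Y_t-Q_\tau^*-N_t+w_t).$$
While $\|E_t\|\le\tau$, (13) bounds the last bracket by $(1-c)\tau+2\eta$. Also $\|D_{t_k}\|\le(1-c/2)\tau+\eta$. By induction on $t$,
$$|D_t(x)|\le(1-c)\tau+2\eta+\frac{c\tau}2\prod_{t_k\le j<t}(1-\alpha_j(x)).$$
The induction continues because $3\eta=c\tau/8$, so this bound gives $\|E_t\|\le(1-3c/8)\tau<\tau$.

If $T=t_{k+1}$, then (3) bounds the product by $e^{-1}<\frac12$, and $\|E_T\|\le(1-5c/8)\tau$. Let $d=\tau-\tau_{k+1}$. Condition (5) says that $\Lambda d\le c\tau/8$. By (12),
$$\|Q_T-Q^*_{\tau_{k+1}}\|\le(1-5c/8)\tau+(\Lambda-1)d\le(1-c/2)\tau-d\le(1-c/2)\tau_{k+1}.\qquad∎$$

### A.1 Convergence of OPI

*Proof of Theorem 1.* Apply Lemma 4 with $N=w=0$, by induction on $k$. It gives $\|Q_t-Q^*_{\tau_k}\|\le\tau_k$ throughout round $k$. Adding (12) with $\tau'=0$ gives (6). The fastest schedule has $\tau_k\le3He^{-k/(16H\Lambda)}$, which gives the number of rounds. ∎

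We use the maximal Azuma–Hoeffding inequality in the following form. If $\xi_j$ are martingale differences with $|\xi_j|\le b$, and $y_j$ are predictable with $\sum_j y_j^2\le v$ almost surely, then
$$\mathbb P\Big(\sup_t\Big|\sum_{j<t}y_j\xi_j\Big|>\eta\Big)\le2\exp\Big(-\frac{\eta^2}{2b^2v}\Big).\tag{14}$$
It follows from Hoeffding's lemma and Ville's inequality.

*Proof of Theorem 2.* In round $k$, take $w=0$ and $N_t(x)=\sum_{t_k\le j<t}\alpha_j(x)\xi_j(x)$. Apply (14) to the filtration $(\mathcal F_t^x)_t$ with $b=2H$ and $v=v_k$. The probability that $\sup_t|N_t(x)|>\eta_k$ is at most $\delta/(2^{k+1}|\mathcal X|)$. These probabilities sum to at most $\delta$ over $x$ and $k$. Outside the corresponding events, Lemma 4 applies in every round and gives (6) as before. ∎

### A.2 Convergence of SARSA(λ)

*Proof of Theorem 3.* Fix $k$ with $t_k<\infty$, and write $\tau,\eta,v$ for $\tau_k,\eta_k,v_k$. Note that $\sqrt v\le\tau/(3000H^5)$. Let $\zeta$ be the minimum of $t_{k+1}$ and the first time $t\ge t_k$ with $\|Q_t-Q_\tau^*\|>\tau$. For $t_k\le t<\zeta$ we have $\|Q_t\|\le4H$ and $|\Delta_t|\le9H$.

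**Step 1: the traces.** Fix $x$ and put $y_t=\beta_t(x)z_t(x)$. Then
$$y_t=\rho_ty_{t-1}+\alpha_t(x),\qquad\rho_t=\gamma\lambda\,\frac{\beta_t(x)}{\beta_{t-1}(x)}.$$
By (7), $0\le\gamma\lambda-\rho_t\le1/(200H^2)$, and $y_t\le H\sqrt v$ for $t\ge t_k-1$. Jensen's inequality gives $y_t^2\le\gamma y_{t-1}^2+H\alpha_t(x)^2$. Summing over $t$,
$$\sum_{t\ge t_k}y_t^2\le Hy_{t_k-1}^2+H^2\sum_{t\ge t_k}\alpha_t(x)^2\le H^3v.$$

**Step 2: the mean update.** For $t_k\le t<\zeta$, define
$$U_t=(I-\gamma\lambda P^{\pi_t})^{-1}(\mathcal T_\tau Q_t-Q_t),\qquad Y_t=Q_t+U_t.$$
The vector $Y_t$ is the expected λ-return. It equals $(1-\lambda)\sum_{m\ge1}\lambda^{m-1}(\mathcal T^{\pi_t})^mQ_t$ if $\lambda<1$, and $Q^{\pi_t}$ if $\lambda=1$. By (13), $\|U_t\|\le2\tau\le6H$.

For $t_k<t<\zeta$,
$$(I-\gamma\lambda P^{\pi_t})(U_t-U_{t-1})=(\mathcal T_\tau Q_t-Q_t)-(\mathcal T_\tau Q_{t-1}-Q_{t-1})+\gamma\lambda(P^{\pi_t}-P^{\pi_{t-1}})U_{t-1}.$$
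We have $\|Q_t-Q_{t-1}\|\le9H^2\sqrt v$. The contraction property of $\mathcal T_\tau$ and (8) therefore give
$$\|U_t-U_{t-1}\|\le H(2+4/L)\|Q_t-Q_{t-1}\|\le27H^3\sqrt v.\tag{15}$$

**Step 3: the noise.** Since $U_t=\mathcal T^{\pi_t}Q_t-Q_t+\gamma\lambda P^{\pi_t}U_t$, the variables
$$\xi_t=\Delta_t+\gamma\lambda U_t(x_{t+1})-U_t(x_t)$$
have conditional mean zero given $\mathcal F_t$. They satisfy $|\xi_t|\le21H$. Let $M_t=\sum_{t_k\le j<\min(t,\zeta)}y_j\xi_j$. By (14) and Step 1,
$$\mathbb P\Big(\sup_t|M_t|>\frac\eta2\Big)\le2\exp\Big(-\frac{\tau^2}{96^2\cdot882\,H^7v}\Big)\le\frac{\delta}{2^{k+1}|\mathcal X|}.$$
So with probability at least $1-\delta$, the bound $\sup_t|M_t|\le\eta_k/2$ holds for all $k$ and $x$. The rest of the proof is pathwise on this event.

**Step 4: reduction to Lemma 4.** Fix a finite $T$ with $t_k<T\le\zeta$. With the convention $U_{t_k-1}=U_{t_k}$, put
$$C_t=\gamma\lambda U_{t-1}(x_t)\quad(t_k\le t\le T),\qquad g_t=\rho_tU_t(x_t)-C_t\quad(t_k\le t<T).$$
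Since $\alpha_t(x)U_t(x_t)=\alpha_t(x)U_t(x)$, the increment of $Q_t(x)$ is
$$\Delta_ty_t=\xi_ty_t+\alpha_t(x)U_t(x)+g_ty_{t-1}+C_ty_{t-1}-C_{t+1}y_t .$$
Define backwards $W_T=0$ and $W_t=g_t+\rho_tW_{t+1}$. Then
$$g_ty_{t-1}=W_ty_{t-1}-W_{t+1}y_t+\alpha_t(x)W_{t+1}.$$
The update thus has the form required by Lemma 4, with
$$w_t(x)=W_{t+1},\qquad N_t(x)=M_t-(C_t+W_t)y_{t-1}.$$
By (15) and Step 1, $|g_t|\le27H^3\sqrt v+\tau/(100H^2)$. Hence
$$|W_t|\le27H^4\sqrt v+\frac{\tau}{100H}\le\eta,\qquad|N_t(x)|\le\frac\eta2+7H^2\sqrt v\le\eta .$$

Suppose round $k$ starts well, so that $\zeta>t_k$. Lemma 4 gives $\|Q_T-Q_\tau^*\|<\tau$ for every finite $T\le\zeta$. So the iterate never leaves the ball during the round, and $\zeta=t_{k+1}$. If the round ends, the next one starts well. Induction on $k$ and (12) give (6). ∎

*Proof of Corollary 1.* The choice of rounds ensures (7). It remains to show that every round ends almost surely on the event of Step 3.

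Before time $\zeta$ in round $k$, the table lies in a fixed compact set and $\tau_k$ is fixed. By Lemma 1, all action probabilities are bounded below. By reachability, there is $p>0$ such that, given the past, each block of $|\mathcal S|$ steps before $\zeta$ either visits $x$ or reaches $\zeta$ with probability at least $p$.

On $\{\zeta=\infty\}$, the conditional Borel–Cantelli lemma for bounded nonnegative variables now gives $\sum_t\alpha_t(x)=\infty$ almost surely. For time-indexed rates, this uses that $\bar\beta$ is nonincreasing and not summable. Both conditions for ending the round are then met in finite time, which contradicts $\zeta=\infty$. So $\zeta$ is finite almost surely, and on the event of Step 3 it equals $t_{k+1}$. ∎

### A.3 Lower bounds

*Proof of Theorem 4.* For $\rho\in(0,1]$, consider two states in which every action leads to a uniformly random state. Action $b$ pays 0. Action $a$ pays $r_1=1$ in state 1 and $r_2=\rho$ in state 2. If $\pi$ plays $a$ with probability $f_i$ in state $i$, then
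$$Q^\pi(i,b)=\tfrac G2(r_1f_1+r_2f_2),\qquad Q^\pi(i,a)=r_i+Q^\pi(i,b).\tag{16}$$

All updates have step size 1. Round 0 updates all entries once. Since $Q_0=0$, it uses the uniform policy, so we may replace $p_0$ by the constant $\frac12$. Every later round consists of one or more *sweeps*. A sweep first updates the two $b$-entries and then updates all four entries.

Let $(f_1,f_2)$ be the probabilities used in the latest full update. After that update the action gaps equal $r_i$. In a sweep of round $k$, the first update raises both $b$-entries by $d$, and the full update then uses probabilities $f_i'$, where
$$d=\frac G2\sum_{i=1}^2r_i\big(p_k(r_i)-f_i\big),\qquad f_i'=p_k(r_i-d).\tag{17}$$
By induction, $f_i\le p_k(r_i)$ at all times, so both terms of $d$ are nonnegative.

**Step 1: a trap.** Suppose that $p_k(\rho)\ge\frac12+\frac2G$ and that $d\ge\rho$ in some sweep of round $k$. Then $f_2'\le\frac12$, and by (17) the next sweep again has $d\ge\rho$. This repeats forever, because $p_j(\rho)\ge p_k(\rho)$ for $j\ge k$. By (16), $Q_t$ does not converge to $Q^*$.

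**Step 2: proof of (A).** Let $\theta=p_k(1)-p_{k-1}(1)>0$, and write $p=p_k$. The first sweep of round $k$ has $d\ge G\theta/2>0$, whatever $\rho$ is.

Suppose (A) fails for some $u<v$. Then $\varphi(y)=\frac G4p(y)-\ln y$ satisfies $\varphi(v)-\varphi(u)\ge1$. Choose $\rho$ to maximize $\varphi$ on $[u,v]$. We claim that
$$\tfrac G4\big(p(\rho)-p(y)\big)\ge1-y/\rho\qquad\text{for }0\le y\le\rho.\tag{18}$$
For $y\ge u$, the left side is at least $\ln(\rho/y)\ge1-y/\rho$. For $y<u$, it is at least $\frac G4(p(\rho)-p(u))\ge\varphi(\rho)-\varphi(u)\ge1$. This proves (18).

By (17) and (18), a sweep of round $k$ with $0<d\le\rho$ is followed, within the same round, by a sweep whose value is at least $2d$. Let round $k$ contain enough sweeps to reach $d\ge\rho$. Taking $y=0$ in (18) gives $p(\rho)\ge\frac12+\frac4G$. Step 1 now contradicts reliability.

**Step 3: proof of (B).** Suppose $\theta>0$ and $p_k(1)>\frac34$. Put $u=\min(1,G\theta/2)$ and take $\rho=u$. The first sweep of round $k$ has $d\ge\rho$, so reliability and Step 1 force
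$$p_k(u)<\tfrac12+\tfrac2G\le\tfrac34 .\tag{19}$$
Hence $u<1$ and $u=G\theta/2$. Part (A) with $v=1$ gives $u<e^{3/2-G/16}$, so $\theta<\frac2Ge^{3/2-G/16}$.

The sequence $p_k(1)$ starts at $\frac12$, and every increase that ends above $\frac34$ obeys this bound. It therefore stays below $\frac78$ for $k\le\frac G{16}e^{G/16-3/2}$. For $\rho=1$, (16) shows that the error at the end of such a round is at least $G(1-p_k(1))>G/8\ge1$.

**Step 4: the standard rules.** By (16), reliability requires $p_k(1)\to1$. For ε-greedy, $p_k(u)=p_k(1)$ for all $u>0$. This contradicts (19) in the first round with $p_k(1)>\frac34$.

For rule (4) with any width $L\ge0$, reliability forces $\tau_k\to0$. So $p_k(1)$ increases in some round with $3e^L\tau_k\le1$. Take $u=\tau_k/2$ and $v=3e^L\tau_k$. Then
$$p_k(v)-p_k(u)\ge\frac1{1+e^{-3}}-\frac1{1+e^{-1/2}}>0.33 .$$
Part (A) gives $L+\ln6>0.0825\,G-1$, and so $L>0.08G-3$. ∎

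The long round in Step 2 can be imposed even on a learner that ends rounds as early as (3) allows. It suffices to add an isolated third state and update it only in the last iteration of each round.

*Proof of Theorem 5.* Rewards are $\pm1$, with mean $\frac12$ for $a$ and $-\frac12$ for $b$. Independently of the reward, each step terminates with probability $1/21$ and otherwise leads to a uniformly random state. Let $f$ be the probability of playing $a$, averaged over the 96 states. Since $\gamma\cdot\frac{20}{21}=\frac67$,
$$Q^\pi(i,a)=6f-3+\tfrac12,\qquad Q^\pi(i,b)=6f-3-\tfrac12 .$$
Call state $i$ *good* if $Q(i,a)-Q(i,b)\ge\frac12$, and *bad* if this difference is at most $-\frac12$.

**Entering the cycle.** Update the pairs in turn until a round is reached from which onward $p_k(\frac12)\ge\frac{95}{96}$ and $p_k(-\frac12)\le\frac1{96}$. Finitely many one-step episodes, with reward $-1$ for $a$ and $+1$ for $b$, then make every state bad. This has positive probability. If it does not happen, keep updating the pairs in turn.

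**Refreshing an entry.** Suppose every state other than $i$ is good or bad, and $j$ of them are good. Whatever the entries at $i$ are, $|f-j/96|\le2/96$. Put $\ell_j=j/16-3$. The mean returns at $(i,a)$ and $(i,b)$ then lie within $\frac18$ of $\ell_j+\frac12$ and $\ell_j-\frac12$ respectively.

To *refresh* one of these pairs, update it at least once and continue until its entry is within $\frac14$ of that value. This takes finite time almost surely, because the steps have infinite sum and the weighted noise is a convergent martingale. Refreshing both pairs makes the state good.

**The cycle.** Starting with all states bad, do the following.

1. For $i=1,\dots,96$, refresh both pairs. State $i$ becomes good, with $Q(i,a)\le\ell_{i-1}+\frac34$.
2. For $i=33,\dots,96$, refresh both pairs again. State $i$ is again good, with $Q(i,b)\ge\ell_{95}-\frac34$.
3. For $i=1,\dots,32$, refresh $(i,b)$. Then $Q(i,b)-Q(i,a)\ge\ell_{96-i}-\ell_{i-1}-\frac32\ge\frac12$, so state $i$ is bad.
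4. For $i=33,\dots,96$, refresh $(i,a)$. Then $Q(i,b)-Q(i,a)\ge\ell_{95}-\ell_{96-i}-\frac32\ge\frac12$, so state $i$ is bad.

All states are bad again, and the cycle repeats forever. Every pair is updated infinitely often. Since $Q^*(i,a)-Q^*(i,b)=1$, the iterates do not converge to $Q^*$. ∎
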